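\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\slang}{$\pi$-Core}
\newcommand{\kw}[1]{\textbf{#1}}
\newcommand{\sat}{\ \mathbf{sat}\ }
\newcommand{\seq}{\mathbin{;;}}
\newcommand{\PS}{\mathcal{PS}}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\pst}{\mathit{pst}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\UNIV}{\mathit{UNIV}}
\newcommand{\Id}{\mathit{Id}}
\newcommand{\Reach}{\mathit{Reach}}
\newcommand{\run}{\mathit{run}}
\newcommand{\err}{\mathit{err}}
\newcommand{\none}{\mathit{none}}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\aux}{aux}
\DeclareMathOperator{\sh}{sh}

\title{A Scheduler Dichotomy for Auxiliary State\\ in Event-based Rely-Guarantee Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

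\begin{document}
\maketitle

\begin{abstract}
The {\slang} language keeps the parameters and control points of events out of rely and guarantee conditions. The usual completeness arguments bring them back as auxiliary variables, whose range grows with the events. We ask which scheduling disciplines make this unnecessary. We consider invariants of systems in which a finite-state scheduler controls a fixed number of cores and events access the state only while scheduled. Auxiliary variables are history variables. There are exactly two cases. If some reachable cycle of the scheduler runs two cores and finishes an event on neither, then the auxiliary state needed is unbounded, even for shared data with four values. Otherwise a finite tag and a fixed number of snapshots of the data, updated only at scheduler moves, make every invariant of every system provable. If suspended events can always be resumed, the number of snapshots needed is polynomially related to the number of edge-disjoint paths between unfinished events in the graph of context switches. For interrupts nested to depth $k$ over $N$ data values, $N^{k-1}$ auxiliary values suffice and $(N-1)^{k-1}$ can be necessary.
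\end{abstract}

\section{Introduction}
\label{sect:intro}

Operating system kernels and device controllers consist of handlers that start, are suspended, resume and finish under some scheduling discipline. Zhao, San\'an, Zhang and Liu \cite{Zhao18,Zhao23} model such handlers as \emph{events} in the language {\slang}, and give a sound rely-guarantee \cite{Jones83} proof system for it. An attraction of their design is that the arguments of an event are not part of the state. Rely and guarantee conditions do not mention them.

This economy has a price, since rely-guarantee reasoning is incomplete without auxiliary variables. The classical remedies record the history of the computation or the control state of each component \cite{Owicki76,Lamport77,Xu97}, and in {\slang} the control state includes the arguments. Yet the interruptible controller of \cite{Zhao18} is verified with very little auxiliary code: its handlers copy a shared variable when they start. We ask whether this is an accident of the example. \emph{For which scheduling disciplines can the auxiliary state be bounded independently of the events, and how large must it then be?}

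Earlier work approaches this question from two sides. On the side of proofs, thread-modular reasoning is a Cartesian abstraction \cite{Malkis06}, and there are algorithms that find the additional state needed for a given program \cite{Cohen07,Schuessele25}. Andronick et al.\ \cite{Andronick15} bring scheduling into Owicki--Gries proofs through a variable that names the active task, and we use the same device. On the side of model checking, analyses that bound the number of context switches describe a thread by the shared states at its switches \cite{Qadeer05,Lal09,LaTorre10}. Priority preemption can be treated as procedure call \cite{Kidd10}, and compositional proofs yield sequentializations \cite{Garg11}. Closest to our upper bound, Chini et al.\ \cite{Chini17} contract a graph of context switches, merging the interface sequences of threads, to obtain parameterized reachability algorithms. To our knowledge, none of these studies determines which schedulers admit a bound on auxiliary state, or gives lower bounds in terms of the scheduler.

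In this paper we answer the first half of the question for all finite-state schedulers. We answer the second half up to a polynomial in the number of snapshots, provided that suspended events can always be resumed. The answers depend on a feature that events have and threads lack: an event ends, and its core then forgets it. Runs may be arbitrarily long, and one event may be suspended arbitrarily often. What matters is how much information can link two events that are both unfinished, possibly through events that have already ended. Throughout, events access the state only while they are scheduled, and auxiliary variables record the past. Our contributions are the following.

\begin{enumerate}
\item We define scheduled {\slang} systems and two parameters of a scheduler. Its \emph{alternation} measures how often two executions of events can take turns. Its \emph{linkage} $\nu$ counts edge-disjoint paths between unfinished executions. (Section~\ref{sect:lang})

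\item We prove a dichotomy for finite-state schedulers. If the alternation is bounded, one piece of auxiliary code with boundedly many snapshots makes the rules of \cite{Zhao18} complete for invariants. If not, no bound on auxiliary state exists, even for four data values. The criterion can be checked in polynomial time. (Theorem~\ref{thm:dichotomy})

\item In the bounded case with $n$ cores, $\min\{(2^{n-1}-1)\nu,\ O(\nu^3)\}$ snapshots suffice. If suspended events can always be resumed, then some systems over $N$ data values need $\Omega(N^\nu)$ auxiliary values, whatever auxiliary code is used. (Theorem~\ref{thm:degree})

\item We show that an interrupt stack needs one snapshot for each suspended handler, that free interleaving and cyclic time slicing admit no bound, and that the number of snapshots can be exponential in $n$ even when the alternation is at most five. (Section~\ref{sect:cases})
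\end{enumerate}

\section{Scheduled Systems in {\slang}}
\label{sect:lang}

This section recalls the part of {\slang} that we use, adds schedulers to it, and defines the two parameters.

\subsection{Syntax and Semantics}

Programs are generated by
\[
P ::= \kw{Basic}\ f \mid P_1\seq P_2 \mid \kw{Cond}\ b\ P_1\ P_2 \mid \kw{While}\ b\ P \mid \kw{Await}\ b\ P \mid \kw{Nondt}\ r
\]
and have the usual small-step semantics, with $\bot$ for the terminated program. The command $\kw{Await}\ b\ P$ waits for $b$ and executes $P$ in one step, and $\kw{Nondt}\ r$ makes one step in the relation $r$. We assume that $r$ is total, because the proof rule for \kw{Nondt} requires a successor. Blocking is expressed with \kw{Await}.

An \emph{event} has a guard and a body. A parameterized event is a family of events. An \emph{event set} is initially \emph{idle}. It triggers an event whose guard holds, in a step that leaves the state unchanged, and it becomes idle again with the last step of the body. A \emph{system} $\PS$ has a set $\Init$ of initial states and an event set $\PS(\kappa)$ for each $\kappa\in\{1,\dots,n\}$. We call $\kappa$ a \emph{core}, although it may also stand for an interrupt source. We omit event names and the event context, since no transition depends on them.

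The \emph{local state} of a core is either idle or the rest of the current body. A \emph{configuration} consists of $n$ local states and a shared state. A \emph{run} is a finite interleaving of steps that starts in $\Init$ with all cores idle. A set $I$ of states is an \emph{invariant} if no run leaves it.

\subsection{Schedulers}

\begin{definition}[Scheduler]
A scheduler is a tuple $\Sigma=(Q,q_0,\run,Y,X)$, where $q_0\in Q$, $\run:Q\to\{1,\dots,n\}$ and $Y,X\subseteq Q\times Q$. It is \emph{finite} if $Q$ is finite.
\end{definition}

In state $q$ the core $\run(q)$ is running. The relation $Y$ lists the moves allowed at a preemption point, and $X$ lists those allowed when the running event ends. Let $\kw{move}(Z)$ be the atomic command that replaces $q$ by any $q'$ with $(q,q')\in Z$, and blocks if there is none. It is an \kw{Await} around a \kw{Nondt}. On core $\kappa$ we put
\[
\kw{yield}\equiv \kw{move}(Y)\seq \kw{Await}\ (\run(q)=\kappa)\ \kw{skip},
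\qquad
\kw{exit}\equiv\kw{move}(X).
\]

\begin{definition}[Scheduled System]
A \emph{$\Sigma$-system} over a data set $D$ has states $(q,d)\in Q\times D$ and $\Init=\{q_0\}\times D_0$ for some $D_0\subseteq D$. Every event of core $\kappa$ has the form
\[
\kw{EVENT}\ \ \kw{WHEN}\ \run(q)=\kappa\wedge g\ \ \kw{THEN}\ P\seq\kw{exit}\ \ \kw{END},
\]
where $P$ changes $q$ only through \kw{yield}, and no \kw{yield} occurs inside an \kw{Await}.
\end{definition}

There is no limit on the number or size of the events. A fully preemptible event has a \kw{yield} between any two actions. By induction on runs, every core other than $\run(q)$ is idle or waits inside a \kw{yield}. Hence only the core $\run(q)$ can take a step.

\subsection{Schedules}

A \emph{schedule} $\sigma$ of length $t$ is a path $q_0,q_1,\dots,q_t$ of $\Sigma$ in which each move is labelled by the relation, $Y$ or $X$, that it uses. It has \emph{slots} $0,\dots,t$. Slot $i$ belongs to the core $\run(q_i)$, and for $i<t$ it is \emph{closed} by the move from $q_i$ to $q_{i+1}$. Every run of a $\Sigma$-system has a schedule, and its steps are divided among the slots.

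We cut the sequence of slots of each core after every slot that is closed by an $X$-move. The pieces are called \emph{jobs}; a job is one execution of an event. A job is \emph{open} if none of its slots is closed by an $X$-move. Each core has at most one open job. The job of slot $t$ is \emph{running}, and the other open jobs are \emph{suspended}. We call $\Sigma$ \emph{resuming} if every schedule has an extension in which each of its suspended jobs gets another slot.

\begin{definition}[Alternation and Linkage]
The \emph{alternation} $\alt(\sigma)$ is the greatest length of an increasing sequence of slots whose jobs form a pattern $y,z,y,z,\dots$ with $y\ne z$.

The \emph{handoff graph} $H(\sigma)$ is the undirected multigraph on the jobs that has an edge $e_i$ between the jobs of slots $i-1$ and $i$ whenever these differ. Its \emph{terminals} are the open jobs. The \emph{linkage} $\nu(\sigma)$ is the greatest number of edge-disjoint paths in $H(\sigma)$ that each join two distinct terminals.

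We write $\alt(\Sigma)$ and $\nu(\Sigma)$ for the suprema over all schedules.
\end{definition}

Bounded alternation is the condition that defines Davenport--Schinzel sequences \cite{DS65}. The handoff graph is the scheduling graph of \cite{Chini17}, with jobs in place of threads, directions dropped and terminals added.

\section{Compositional Verification with Bounded Auxiliary State}
\label{sect:verif}

We first define the cost of a proof and state the main theorems. We then prove the upper bounds and the lower bounds in turn.

\subsection{Provability and Auxiliary State}

Let $\sharp$ be a program or an event set. Let $\Reach(\sharp,\pre,R)$ be the least set of pairs that contains $\{\sharp\}\times\pre$ and is closed under the steps of the semantics and under environment steps $(\sharp',s)\to(\sharp',s')$ with $(s,s')\in R$. The specification $\langle\pre,R,G,\pst\rangle$ is \emph{valid} for $\sharp$ if every step of the semantics from this set changes the state according to $G$, and $s\in\pst$ for every $(\bot,s)$ in the set. We write $\vdash$ for derivability by the rules in \cite[Fig.~3]{Zhao18}. As there, assertions are arbitrary sets. Derivable specifications are valid \cite[Theorem~1]{Zhao18}.

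\begin{definition}[Provability]
A set $I$ is \emph{provable} for $\PS$ if there are a set $I'$ with $\Init\subseteq I'\subseteq I$ and relations $R_\kappa,G_\kappa$ such that, for every $\kappa$,
\[
\vdash\PS(\kappa)\sat\langle\Init,R_\kappa,G_\kappa,\UNIV\rangle,
\qquad G_\kappa\subseteq R_\mu\ \text{ for }\mu\ne\kappa,
\qquad I'\text{ is stable under }G_\kappa .
\]
\end{definition}

These are the premises of the \textsc{Par} rule and of the invariant theorem \cite[Theorem~2]{Zhao18}, where $G_\kappa$ collects the guarantees of the events of $\kappa$.

An \emph{extension} of $\PS$ adds a variable $a$ with a fixed initial value and range $A$. Any \kw{Basic} or \kw{Nondt} command may additionally assign $a$, and \kw{Basic} commands that assign only $a$ may be inserted anywhere. These assignments may depend on the whole state, the position in the event and its parameters. Guards, tests and effects on the old variables do not depend on $a$. Thus a configuration of the extension \emph{erases} to a configuration of $\PS$, and every sequence of steps from the latter \emph{lifts} to one from the former. We say that $I$ is provable in the extension if $I\times A$ is.

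\begin{definition}[Auxiliary Cost]
$\aux_\Sigma(N)$ is the least $M$ such that every invariant of every $\Sigma$-system with $|D|\le N$ is provable in some extension with $|A|\le M$. It is $\infty$ if there is no such $M$.
\end{definition}

The next two lemmas reduce provability to a property of sets of configurations. They adapt known facts \cite{Xu97,Malkis06} to the rules of {\slang}.

\begin{lemma}
\label{lm:local}
Let $G$ be reflexive. Every valid specification $\langle\pre,R,G,\pst\rangle$ of a program is derivable. The same holds for an event set when $\pst=\UNIV$.
\end{lemma}

\begin{proof}
We use structural induction. Write $[\sharp']=\{s\mid(\sharp',s)\in\Reach(\sharp,\pre,R)\}$. All these sets are stable under $R$. For a program, \textsc{Conseq} lets us assume that $\pre$ is closed under $R$ and that $\pst=[\bot]$. The stability and reflexivity premises of the rules then hold. We list the other premises. Each specification in the list is valid by the definition of $\Reach$, and so is derivable by induction. Its rely and guarantee are $R$ and $G$ unless stated otherwise.
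\begin{itemize}
\item For \kw{Basic} and \kw{Nondt}, each state of $\pre$ has a step, and every such step lies in $G$ and ends in $\pst$.
\item For $P_1\seq P_2$, let $m=\{s\mid(\bot,s)\in\Reach(P_1,\pre,R)\}$. Then $P_1$ leads from $\pre$ to $m$, and $P_2$ from $m$ to $\pst$.
\item For \kw{Cond}, the two branches lead from $\pre\cap b$ and $\pre\setminus b$ to $\pst$.
\item For $\sharp=\kw{While}\ b\ P$, use the loop invariant $[\sharp]\supseteq\pre$. The body leads from $[\sharp]\cap b$ to $[\sharp]$, and $[\sharp]\setminus b\subseteq\pst$.
\item For $\kw{Await}\ b\ P$ and each state $V$, the body satisfies $\langle\pre\cap b\cap\{V\},\Id,\UNIV,\{s\mid(V,s)\in G\}\cap\pst\rangle$.
\end{itemize}
For an event set $\sharp$, the body of an event with guard $g$ leads from $[\sharp]\cap g$ to $[\sharp]$. Apply \textsc{BasicEvt} and \textsc{EvtSet} with all pre- and post-conditions equal to $[\sharp]$, and then \textsc{Conseq}.
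\end{proof}

A \emph{hybrid} of two configurations with the same shared state has that state, and takes the local state of each core from one of the two. A set of configurations is \emph{rectangular} if it is closed under hybrids. It is \emph{inductive} if it contains the initial configurations and is closed under steps.

\begin{lemma}
\label{lm:rect}
A set $I$ is provable if and only if some rectangular inductive set $J$ has all its shared states in $I$.
\end{lemma}

\begin{proof}
Suppose that $I$ is provable. Let $J$ contain $(\ell_1,\dots,\ell_n,s)$ when $s\in I'$ and $(\ell_\kappa,s)\in\Reach(\PS(\kappa),\Init,R_\kappa)$ for all $\kappa$. This set is rectangular and contains the initial configurations. By soundness, a step of $\kappa$ from $J$ lies in $G_\kappa$. So it preserves $I'$ and is an allowed environment step for the other cores. Hence $J$ is inductive.

Conversely, given $J$, let $I'$ be the set of its shared states. Let $G_\kappa$ consist of $\Id$ and the state changes made by steps of $\kappa$ from $J$, and let $R_\kappa=\bigcup_{\mu\neq\kappa}G_\mu$. Then $I'$ is stable under $G_\kappa$. The projection $J_\kappa$ of $J$ to pairs $(\ell_\kappa,s)$ is closed under steps of $\kappa$. It is also closed under $R_\kappa$. Indeed, let $(\ell,s)\in J_\kappa$, and let $\mu\ne\kappa$ step from $s$ to $s'$ in some configuration of $J$. Replacing the local state of $\kappa$ in that configuration by $\ell$ stays in $J$ and leaves the step enabled, so $(\ell,s')\in J_\kappa$. Thus $J_\kappa$ contains $\Reach(\PS(\kappa),\Init,R_\kappa)$, and the required specification is valid. It is derivable by Lemma~\ref{lm:local}.
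\end{proof}

\subsection{Main Theorems}

An \emph{exit of core $\kappa$} is an $X$-move from a state $q$ with $\run(q)=\kappa$.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
For a finite scheduler $\Sigma$ the following are equivalent.
\begin{itemize}
\item[(a)] No reachable closed walk of $\Sigma$ runs two different cores while containing no exit of either.
\item[(b)] $\alt(\Sigma)<\infty$.
\item[(c)] $\nu(\Sigma)<\infty$.
\item[(d)] For some $w$, there is auxiliary code that stores a tag from a finite set and at most $w$ earlier values of $d$, and makes every invariant of every $\Sigma$-system provable. The code depends only on $\Sigma$, is attached only to the \kw{move} commands, and works for every $D$, finite or not.
\item[(e)] $\aux_\Sigma(N)$ is bounded by a polynomial in $N$.
\item[(f)] $\aux_\Sigma(4)<\infty$.
\end{itemize}
\end{theorem}

Condition (a) can be checked in time polynomial in $|Q|$ and $n$. For each pair of cores, delete their exits from the reachable part of $\Sigma$, and look for a strongly connected component that runs both.

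\begin{theorem}[Number of Snapshots]
\label{thm:degree}
Let $\Sigma$ be a finite scheduler on $n$ cores with $\nu=\nu(\Sigma)<\infty$. Then (d) holds with
\[
w\le\min\{(2^{n-1}-1)\,\nu,\ C\nu^3\},
\]
where $C$ is an absolute constant, and $\aux_\Sigma(N)=O(N^w)$. If $\Sigma$ is resuming, then $\aux_\Sigma(N)=\Omega(N^\nu)$.
\end{theorem}

In estimates of $\aux_\Sigma(N)$ the implied constants depend on $\Sigma$. For two cores the two exponents in Theorem~\ref{thm:degree} coincide.

\subsection{Completeness with Snapshots}

We divide the jobs into groups, each containing at most one open job, and record the state whenever control passes from one group to another. This follows the interface sequences of \cite{Lal09,LaTorre10,Chini17}. Since different groups can use the same core at different times, we also record which group occupies each core.

A \emph{colouring} of a run gives each job a colour, with distinct colours for distinct open jobs. Slots inherit the colours of their jobs. A \emph{block} is a maximal interval of slots of one colour. The steps of a block include the move that closes it, if there is one.

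\begin{definition}[Summary]
Let a coloured run have blocks $1,\dots,B$ with colours $c_1,\dots,c_B$. Let $s_j$ be the state after block $j$. Let $o_j(\kappa)$ be the colour of the job of $\kappa$ that has a slot in blocks $1,\dots,j$ and does not exit in them; it is undefined if there is no such job. The \emph{summary} of the run is
\[
(c_1,o_1,s_1),\ \dots,\ (c_{B-1},o_{B-1},s_{B-1}),\ (c_B,o_B),
\]
taken up to renaming of colours. Its \emph{shape} is obtained by deleting the data component of each $s_j$.
\end{definition}

The map $o_B$ lists the open jobs and is injective.

\begin{lemma}[Splicing]
\label{lm:splice}
Let two coloured runs $\rho,\rho'$ of a $\Sigma$-system have the same summary and the same last state. Then every hybrid of their last configurations is the last configuration of a coloured run with that summary.
\end{lemma}

\begin{proof}
Cores outside the domain of $o_B$ are idle at the end of both runs. Since $o_B$ is injective, we can choose a source $\tau(c)\in\{\rho,\rho'\}$ for each colour so that the hybrid takes every other core $\kappa$ from $\tau(o_B(\kappa))$. Start in the initial state of $\tau(c_1)$ and, for $j=1,\dots,B$, replay block $j$ of $\tau(c_j)$ with colour $c_j$. Let $s_B$ be the common last state, and let $o_0$ be the empty map. We claim that the replay is possible, that the state after block $j$ is $s_j$, and that at this point each core $\kappa$ satisfies the following.
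\begin{itemize}
\item If $o_j(\kappa)$ is undefined, then $\kappa$ is idle and all its jobs so far have exited.
\item Otherwise $\kappa$ has an unfinished job, all slots of that job have colour $o_j(\kappa)$, and the local state of $\kappa$ is the one it has in $\tau(o_j(\kappa))$ after block $j$.
\end{itemize}
Consider block $j$. Call $\kappa$ \emph{foreign} if $o_{j-1}(\kappa)$ is defined and differs from $c_j$. In both $\rho$ and $\rho'$, any next slot of a foreign core has colour $o_{j-1}(\kappa)$. So the core has no slot in block $j$, its local state does not change, and $o_j(\kappa)=o_{j-1}(\kappa)$.

By induction, the shared state and the local states of all other cores agree with those of $\tau(c_j)$ before block $j$. Hence the block can be replayed. Afterwards these cores again agree with $\tau(c_j)$, and for each of them $o_j(\kappa)$ is $c_j$ or undefined. Any earlier job that they continue in the block already has colour $c_j$. This proves the claim, and shows that every job of the new run has one colour. The case $j=B$ gives the lemma.
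\end{proof}

Two operations can be carried out on a summary without knowing the run.

\emph{Appending a move.} Suppose that a move labelled $Z$ goes from $q$ to $q'$ with data $d$. Let $o$ be $o_B$, with $\run(q)$ removed from its domain if $Z=X$. Let $c$ be $o(\run(q'))$ if this is defined, and a new colour otherwise. If $c=c_B$, the same job continues and the summary is unchanged. Otherwise the last entry is replaced by
\[
(c_B,\ o,\ (q',d)),\quad (c,\ o[\run(q')\mapsto c]).
\]

\emph{Merging colours.} A \emph{merge} is a map on colours that is injective on the range of $o_B$. We apply it throughout the summary, and delete every entry that now has the same colour as its successor. The result is the summary of the recoloured run.

A \emph{policy} chooses a merge for each shape. To \emph{update} a summary, we append the move and then apply the chosen merge. The new shape depends only on the old shape and the move. Starting from the one-entry summary of the empty run, the policy therefore assigns a shape $\sh(\sigma)$ to every schedule. Its \emph{width} is the supremum of $B-1$ over these shapes.

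\begin{lemma}[Completeness]
\label{lm:complete}
If a finite scheduler has a policy of width $w<\infty$, then (d) holds with this $w$. In particular, $\aux_\Sigma(N)=O(N^w)$.
\end{lemma}

\begin{proof}
Let $A$ be the set of summaries whose shape is $\sh(\sigma)$ for some $\sigma$. There are finitely many such shapes, and they serve as tags. The variable $a$ starts as the summary of the empty run, and every \kw{move} updates it. If the update is undefined or leaves $A$, we keep $a$ unchanged.

Let $J$ contain $(\ell_1,\dots,\ell_n,(q,d,a))$ when
\begin{itemize}
\item[(i)] some coloured run of the original system ends in $(\ell_1,\dots,\ell_n,(q,d))$ and has summary $a$, and
\item[(ii)] the shape of $a$ is $\sh(\sigma)$ for some schedule $\sigma$ that ends in $q$.
\end{itemize}
The schedule in (ii) need not be that of the run in (i), and the colouring in (i) need not come from the policy.

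The initial configurations are in $J$. A step that is not a move extends the run in (i) without changing its summary. A move extends both the run in (i) and the schedule in (ii). By (ii) the update stays in $A$, and it is the summary of the extended and recoloured run. So $J$ is inductive. Condition (ii) concerns only the shared state, so $J$ is rectangular by Lemma~\ref{lm:splice}. By (i), its shared states lie in $I\times A$ for every invariant $I$. Lemma~\ref{lm:rect} completes the proof.
\end{proof}

\subsection{Bounding the Number of Snapshots}

A merge cannot be undone, and a policy does not know the future schedule. We therefore use only merges that preserve all minimum cuts between open jobs.

In a multigraph with terminal set $T$, let $\delta(W)$ be the number of edges that leave a vertex set $W$. For $U\subseteq T$ put $\lambda(U)=\min\{\delta(W)\mid W\cap T=U\}$. We use Menger's theorem and two further results.
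\begin{itemize}
\item \emph{Lov\'asz and Cherkassky} \cite{Lovasz76,Cherkassky77}. If every non-terminal has even degree, there are $\frac12\sum_{z\in T}\lambda(\{z\})$ edge-disjoint paths that each join two distinct terminals.
\item \emph{Kratsch and Wahlstr\"om} \cite[Corollary~1]{KW}. For every graph and vertex set $S$, there is a set of $O(|S|^3)$ vertices that contains a minimum $(S_1,S_2)$-vertex cut for all $S_1,S_2\subseteq S$. Cuts may meet $S_1$ and $S_2$.
\end{itemize}

\begin{lemma}
\label{lm:cuts}
Let a multigraph have between $1$ and $n$ terminals, and let $\nu$ be an integer with $\lambda(U)\le\nu$ for all $U$ and $\sum_{z\in T}\lambda(\{z\})\le2\nu+2$. By identifying vertices, never two terminals, and deleting loops, we can preserve $\lambda$ and leave at most $\min\{(2^{n-1}-1)\nu,\ C\nu^3\}$ edges.
\end{lemma}

\begin{proof}
Identifying vertices never decreases $\lambda$. It is enough to retain one minimum cut for each $U$.

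The first bound is the construction of Hagerup et al.\ \cite{Hagerup98}. Fix a minimum cut for each of the at most $2^{n-1}-1$ partitions of $T$ into two non-empty parts. Identify vertices that none of these cuts separates. Every remaining edge belongs to one of the cuts. This also settles the case $\nu=0$.

For the second bound, take a terminal $z$ and a set $W$ that attains $\lambda(\{z\})$. If $z\in U$ and $V$ attains $\lambda(U)$, then submodularity gives
\[
\delta(V\cup W)\le\delta(V)+\delta(W)-\delta(V\cap W)\le\delta(V).
\]
Since $\lambda(U)=\lambda(T\setminus U)$, shrinking $W$ to $z$ preserves $\lambda$. It also preserves the degrees of the other terminals. After doing this for each terminal in turn, the set $S$ of edges that meet terminals has at most $2\nu+2$ elements.

Let $S_1$ and $S_2$ be the sets of edges that meet $U$ and $T\setminus U$. An edge set separates $U$ from $T\setminus U$ exactly when it is an $(S_1,S_2)$-vertex cut in the line graph. So some set $F$ of $O(|S|^3)=O(\nu^3)$ edges contains a minimum separating edge set for every $U$. Contract all edges outside $F$.
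\end{proof}

\begin{lemma}
\label{lm:policy}
If $\nu=\nu(\Sigma)<\infty$, some policy has width at most $\min\{(2^{n-1}-1)\nu,\ C\nu^3\}$.
\end{lemma}

\begin{proof}
The \emph{graph} of a shape has the colours as vertices, one edge $c_jc_{j+1}$ for each $j<B$, and the range of $o_B$ as terminals. A merge identifies vertices of this graph and deletes loops. Our policy chooses, among the merges that preserve $\lambda$, one that leaves the fewest edges.

Name the terminals by their cores. We show by induction that the graph of $\sh(\sigma)$ has the same function $\lambda$ as $H(\sigma)$. A move that continues the same job changes neither graph. Appending any other move changes both graphs by the same operations. It adds an isolated terminal if the next job is new, then adds an edge between two terminals, and then, for an $X$-move, turns one terminal $z$ into a non-terminal. In each case the old $\lambda$ determines the new one. An isolated terminal has no effect, the edge adds $1$ when $U$ separates its ends, and the last operation gives $\min\{\lambda(U),\lambda(U\cup\{z\})\}$. The merge that follows preserves $\lambda$.

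It remains to check the hypotheses of Lemma~\ref{lm:cuts} in $H(\sigma)$. Menger's theorem gives $\lambda(U)\le\nu$. The edges of $H(\sigma)$ form a trail from the job of slot $0$ to the running job. So the job of slot $0$ is the only non-terminal that can have odd degree. In that case, join it to a terminal by one extra edge. The theorem of Lov\'asz and Cherkassky now gives at least $\frac12\sum_z\lambda(\{z\})$ paths, and at most one of them uses the extra edge. Hence $\sum_z\lambda(\{z\})\le2\nu+2$.
\end{proof}

Two jobs can be linked by many paths although they hardly alternate, because other jobs can relay between them. The next lemma shows that, with $n$ cores, this cannot go on without limit.

\begin{lemma}
\label{lm:fan}
If $\alt(\sigma)\le h$, where $h\ge1$, then $\nu(\sigma)<n(4n^2h)^n$.
\end{lemma}

\begin{proof}
Let $\sigma$ have length $t$. The \emph{life} of a job is the interval from its first slot to its last slot, or to $t$ if the job is open. Jobs of one core have disjoint lives, so every slot lies in at most $n$ lives. A job is \emph{inside} a job $z$ with life $[u,v]$ if its own life is contained in $[u+1,v-1]$. A \emph{fan} at $z$ is a family of edge-disjoint simple paths from $z$, each ending at a job that is different from $z$ and not inside $z$.

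We claim that if $z$ has a fan of size $k\ge4n^2h$, then some job inside $z$ has a fan of size at least $k/(4n^2h)$.

Cut each path at the first job after $z$ that is not inside $z$. That job has a slot in $[u-1,v+1]$. So its life contains $u$ or $v$, or it is the job of slot $u-1$ or $v+1$. There are at most $2(n-1)+2=2n$ such jobs. Keep $k/(2n)$ or more of the shortened paths that end at the same job $y$.

The \emph{span} of a path is the interval $[p,p']$ from the least to the greatest index of its edges $e_i$. Both $y$ and $z$ have a slot in $[p-1,p']$. In the increasing list of all slots of $y$ and $z$, this interval therefore contains two neighbours that belong to different jobs. For disjoint spans these intervals share at most one slot, so they give different pairs of neighbours. Thus $h$ pairwise disjoint spans would give an alternation of length $h+1$, which is impossible. For a finite family of intervals, the greatest number of disjoint members equals the least number of points that meet all members. Hence some index $i$ lies in at least $k/(2nh)$ spans.

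At most one of these paths uses $e_i$. Each of the others has two consecutive edges $e_p$ and $e_{p'}$ with $p<i<p'$. Their common job is an inner vertex of the path, so it is inside $z$, and its life contains $i$. One such job $z'$ therefore lies on at least
\[
\frac1n\Bigl(\frac{k}{2nh}-1\Bigr)\ \ge\ \frac{k}{4n^2h}
\]
paths. Their parts from $z'$ back to $z$ form a fan at $z'$. This proves the claim.

Suppose that $\nu(\sigma)\ge n(4n^2h)^n$. An open job is not inside any job, so some open job $z_0$ has a fan of size $(4n^2h)^n$. Applying the claim $n$ times gives jobs $z_0,\dots,z_n$, each inside its predecessor. These $n+1$ lives share a slot, a contradiction.
\end{proof}

\subsection{Lower Bounds}

The lower bounds use the fooling-set method of communication complexity \cite{KN97}. They do not require $\Sigma$ to be finite.

\begin{lemma}
\label{lm:fool}
Let $M$ runs of $\PS$ end in the same shared state. Suppose that, for any two of them, some hybrid of their last configurations can reach a state outside $I$. Then $|A|\ge M$ in every extension in which $I$ is provable.
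\end{lemma}

\begin{proof}
Take $J$ from Lemma~\ref{lm:rect} for the extension, and lift the runs. They end in $J$. If $|A|<M$, two of them end with the same value of $a$, so $J$ contains the corresponding hybrid. Its continuation to a state outside $I$ lifts as well and stays in $J$, a contradiction.
\end{proof}

Suppose that a schedule is given, with a program $P_i$ on the data for each slot $i$. The \emph{script} of a job is the following event on its core. The condition $g$ is true, and the body executes the programs $P_i$ of the job's slots in order, with a \kw{yield} after $P_i$ when slot $i$ is closed by a $Y$-move. As long as no $P_i$ blocks, the scripts can follow the schedule. They can also be scheduled in other ways, and our invariants must hold in those runs too.

\begin{lemma}
\label{lm:alt}
If $\alt(\Sigma)\ge4m$, where $m\geq 1$, then $\aux_\Sigma(4)\ge2^m$.
\end{lemma}

\begin{proof}
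Take a schedule with slots $i_1<\dots<i_{4m}$ that belong alternately to jobs $y$ and $z$. These jobs are on different cores. We use $d\in\{\none,0,1,\err\}$ as a one-place channel, initially $\none$. For $\beta\in\{0,1\}^m$ put $\beta_{m+p}=\beta_p$. For each $\beta$ there is a \emph{sender} script for $y$ and a \emph{receiver} script for $z$, given by
\[
\begin{array}{lll}
\text{slot }i_{2p-1}, & 1\le p\le 2m: & \kw{Await}\ (d=\none)\ \ (d:=\beta_p),\\
\text{slot }i_{2p}, & 1\le p\le m: & \kw{Await}\ (d=\beta_p)\ \ (d:=\none),\\
\text{slot }i_{2p}, & m<p\le2m: & \kw{Await}\ (d\in\{0,1\})\ \ (d:=\text{if }d=\beta_p\text{ then }\none\text{ else }\err).
\end{array}
\]
Every other job has one script, and all other slots execute \kw{skip}.

Consider any run. The senders share a core, so the bits sent form a prefix of a concatenation of words $\beta\beta$. The receivers also share a core, so the $r$-th receiver reads only the $r$-th word. If it passes its first $m$ reads, its parameter is that of the sender, and its other reads cannot fail. Hence $d\ne\err$ is an invariant.

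For each $\beta$, follow the schedule with both parameters equal to $\beta$, and stop after the read in slot $i_{2m}$. These $2^m$ runs end in the same state. Given two of them, take the core of $y$ from one and all other cores from the other. Continuing along the schedule reaches $\err$ at the first bit where the parameters differ. Lemma~\ref{lm:fool} applies.
\end{proof}

\begin{lemma}
\label{lm:paths}
If $\Sigma$ is resuming and $\nu(\Sigma)\ge k\ge1$, then $\aux_\Sigma(N)=\Omega(N^k)$.
\end{lemma}

\begin{proof}
Take a schedule $\sigma$ of length $t$ and edge-disjoint simple paths $\pi_1,\dots,\pi_k$ in $H(\sigma)$, each joining two open jobs. Extend $\sigma$ to length $t'$ so that every job open in $\sigma$ has a slot in $[t,t']$. We make the jobs on each path agree on a value, and afterwards compare the two ends of one path.

The data consist of a clock in $\{0,\dots,t'+3\}$, an index $j\in\{1,\dots,k\}$ and a value $v\in\{1,\dots,M,\none,\err\}$. Initially they are $0$, $1$ and $\none$. Each job of the extended schedule has one script for every assignment $\alpha$ of values in $\{1,\dots,M\}$ to the paths that contain it. The slots contain the following commands, in this order.
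\begin{enumerate}
\item Each slot $i\le t$ has a \emph{transfer}. If $e_i$ lies on $\pi_p$, it waits for $v=\alpha(\pi_p)$. It sets $v:=\alpha(\pi_{p'})$ if $e_{i+1}$ lies on $\pi_{p'}$, and $v:=\none$ if there is no such path.
\item Slot $t$ then sets $j$ to an arbitrary index.
\item Each slot in $[t,t']$ has a \emph{test}, which does nothing unless the job is an end of $\pi_j$. In that case it sets $v:=\alpha(\pi_j)$ if $v\in\{\none,\alpha(\pi_j)\}$, and $v:=\err$ otherwise.
\end{enumerate}
Number these $t'+3$ commands from $0$. Command $r$ is made atomic, waits for the clock to equal $r$, and increments the clock.

In any run the commands are executed in order, each at most once. A script reaches a command only after executing its earlier ones, so all commands of a job use the same $\alpha$. Once the transfers are complete, neighbours on each path agree on its value, and $v=\none$. The two ends of $\pi_j$ therefore agree, and $v\ne\err$ is an invariant.

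For each $\beta\in\{1,\dots,M\}^k$, follow $\sigma$ with $\alpha(\pi_p)=\beta_p$ throughout, and stop after the transfer in slot $t$. These $M^k$ runs end in the same state. Suppose that $\beta_p\ne\beta'_p$. The ends of $\pi_p$ are open and so are on different cores. Take the core of one end from the run for $\beta$, and all other cores from the run for $\beta'$. Choosing $j=p$ and following the extended schedule reaches $\err$. By Lemma~\ref{lm:fool}, $\aux_\Sigma(N)\ge M^k$ whenever $N\ge(t'+4)k(M+2)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dichotomy} and~\ref{thm:degree}]
If (a) fails, repeating the closed walk makes two jobs alternate arbitrarily often, so (b) fails. Conversely, suppose that some schedule has an alternation $z,y,z,\dots,y,z$ of length $2|Q|+3$. Two of its $|Q|+1$ slots of $y$ have the same scheduler state. The walk between them is closed and runs the cores of $y$ and $z$. Both jobs have begun by its first slot and are unfinished at its last, so it contains no exit of either core. Thus (a) and (b) are equivalent.

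Lemma~\ref{lm:fan} gives (b)$\Rightarrow$(c). Lemmas~\ref{lm:complete} and~\ref{lm:policy} give (c)$\Rightarrow$(d) and the upper bound of Theorem~\ref{thm:degree}. The implications (d)$\Rightarrow$(e)$\Rightarrow$(f) are immediate, and Lemma~\ref{lm:alt} gives (f)$\Rightarrow$(b). The lower bound of Theorem~\ref{thm:degree} is Lemma~\ref{lm:paths} for $\nu\geq 1$, and is trivial for $\nu=0$.
\end{proof}

\section{Case Studies}
\label{sect:cases}

We apply the results to the two kinds of concurrency studied in \cite{Zhao18}, and then give a scheduler that needs exponentially many snapshots.

\subsection{Nested Interrupts}

Call a scheduler \emph{nested} if, in every schedule, the running job is the open job that began last. The basic example is the interrupt stack $\mathit{IRQ}_k$, where $1\le k\le n$. Its states are the non-empty lists of at most $k$ distinct cores, with $q_0=[1]$ and $\run(q)$ the head of $q$. A $Y$-move keeps the stack or pushes a core. An $X$-move pops the stack, except that a stack with one entry is replaced by any stack with one entry. This scheduler is nested and resuming.

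The guarded step $C\blacktriangleright p$ of \cite{Zhao18} corresponds to a \kw{yield} followed by an atomic $p$, and $\mathit{iret}$ corresponds to \kw{exit}. In our model the interrupted core performs the push in place of a separate controller, the stack is never empty, and only the handler on top evaluates guards and tests.

\begin{theorem}[Nested Interrupts]
\label{thm:irq}
Let $\Sigma$ be finite and nested, and let $k$ be the greatest number of open jobs in a schedule. Then (d) holds with $w=k-1$. If $\Sigma$ is also resuming, then $\aux_\Sigma(N)=\Theta(N^{k-1})$. For $N\ge2$,
\[
(N-1)^{k-1}\ \le\ \aux_{\mathit{IRQ}_k}(N)\ \le\ N^{k-1}.
\]
\end{theorem}

\begin{proof}
Use the policy that merges $c_{B-1}$ with $c_B$ when $c_{B-1}$ is not the colour of an open job, and otherwise does nothing. By induction, the summary has one block for each open job, from the oldest to the youngest. Indeed, a $Y$-move continues the running job or starts a new one, which adds a block. After an $X$-move the next job is new or is the youngest remaining one. The merge then fuses the last two or the last three blocks, respectively. So the width is $k-1$, and Lemma~\ref{lm:complete} applies.

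In a schedule with $k$ open jobs, the parts of the schedule between their first slots give $k-1$ edge-disjoint paths. Hence $\nu(\Sigma)\ge k-1$, and Lemma~\ref{lm:paths} gives the matching lower bound.

For $\mathit{IRQ}_k$ the stack determines the shape. For $j<B$, the scheduler state in $s_j$ consists of the bottom $j+1$ entries, and $o_j$ covers the bottom $j$ entries. The tag can therefore be dropped, which leaves $A=D^{k-1}$, with a fixed value in unused positions. The auxiliary code saves $d$ at each push and discards the copy at the matching pop.

For the last lower bound let $D=\{1,\dots,N-1,\err\}$, with $d=1$ initially. For all $u,v\neq\err$, every core has an event with $g\equiv(d=u)$ and
\[
P\ \equiv\ d:=v\seq\kw{yield}\seq d:=(\text{if }d=v\text{ then }u\text{ else }\err).
\]
By induction on runs, each handler restores the value that it found, so $d\ne\err$ is an invariant. Start handlers on cores $1,\dots,k$, each interrupting the previous one. Choose $v_1,\dots,v_{k-1}$ freely, and let $u_1=v_k=1$ and $u_{p+1}=v_p$. Stop after the first assignment of the top handler. These $(N-1)^{k-1}$ runs end in the same state. If two of them differ in $v_p$, take cores $1,\dots,p$ from one and the rest from the other. When the stack unwinds, handler $p$ finds a wrong value. Lemma~\ref{lm:fool} applies.
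\end{proof}

So the copies made at handler entry in \cite{Zhao18} are an instance of a method that is complete for nested interrupts and, in the worst case, essentially optimal.

It matters that the entries of the stack are distinct. The text of \cite{Zhao18} assumes that a device in service raises no further interrupt, while its event $\mathit{IRQs}$ compares the new request only with the top of the stack. Consider the scheduler that makes only this comparison. Two devices can then push each other indefinitely, and each push after the first resumes the unfinished handler of the pushed device. The alternation is unbounded, so $\aux_\Sigma(4)=\infty$ by Lemma~\ref{lm:alt}. This does not affect the particular proof in \cite{Zhao18}, but it rules out a uniform bound for that scheduler.

\subsection{Multicore Execution and Time Slicing}

Let $n\ge2$, $Q=\{1,\dots,n\}$ and $\run(q)=q$. Free interleaving is the scheduler with $Y=X=Q\times Q$. Cyclic time slicing is the scheduler in which both relations go from each core to the next. Both have a cycle of $Y$-moves through all cores, so $\aux_\Sigma(4)=\infty$ for both. Fixing the order of the time slices does not help.

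A budget does help. Restrict free interleaving so that each job may yield at most $r$ times, with the counters kept in $Q$. This scheduler is finite and resuming. After $r$ cyclic rounds of $Y$-moves there are $nr$ edges between open jobs, so $\nu\ge nr$. In any schedule the open jobs have at most $nr+1$ slots in total, one of which is the last slot. Consider the policy that gives all finished jobs one common colour. Every boundary between blocks is next to a slot of an open job, so the width is at most $2nr+1$. Thus $\aux_\Sigma(N)$ is $\Omega(N^{nr})$ and $O(N^{2nr+1})$.

\subsection{Relaying through Finished Events}

The exponential dependence on $n$ in Lemma~\ref{lm:fan} cannot be avoided. Define sequences of jobs by
\[
W_0(y,z)=y\,z,\qquad W_k(y,z)=W_{k-1}(y,x)\ W_{k-1}(y,z)\ W_{k-1}(x,z),
\]
where every use of the second equation introduces a new \emph{helper} job $x$ on core $k+2$. By induction, all occurrences of $y$ in $W_k(y,z)$ precede all occurrences of $z$. Also by induction, there are $2^k$ edge-disjoint paths from $y$ to $z$: half come from the middle factor, and half from joining paths of the outer factors at $x$.

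For $n\geq2$, put $y$ and $z$ on cores $1$ and $2$. Let $\Sigma$ be the single path whose slots spell $W_{n-2}(y,z)\,y$, with an $X$-move after the last slot of each job other than $y$, and $Y$-moves elsewhere. Helpers on the same core occur in disjoint factors, so this is well defined. The scheduler is finite and resuming. At the end of $W_{n-2}(y,z)$ both $y$ and $z$ are open, so $\nu(\Sigma)\ge2^{n-2}$.

On the other hand, $\alt(\Sigma)\le5$. The pair $y,z$ has alternation $3$. Any other pair consists of a helper $x$, introduced for some factor $W_k(y',z')$, and a job that is not introduced within that factor. If this job is neither $y'$ nor $z'$, it does not occur in the factor, and the alternation is at most $3$. Otherwise the pattern within the factor is $y'xy'x$ or $xz'xz'$, up to repetitions, and $x$ does not occur outside the factor. This gives at most $5$.

By Theorems~\ref{thm:dichotomy} and~\ref{thm:degree}, a bounded number of snapshots suffices for this scheduler, but that number is at least $2^{n-2}$.

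\section{Discussion and Conclusion}
\label{sect:concl}

For a finite scheduler, auxiliary state can be bounded independently of the events exactly when no two jobs can take turns indefinitely. In that case all auxiliary code can be placed in the scheduler moves, and it never refers to the parameters or control points of events. Table~\ref{tbl:results} collects the examples.

\begin{table}[ht]
\centering
\caption{Worst-case Number of Auxiliary Values for $N$ Data Values}
\label{tbl:results}
\begin{tabular}{lll}
\toprule
\textbf{Scheduler} & \textbf{Lower bound} & \textbf{Upper bound}\\
\midrule
Interrupt stack of depth $k$ & $(N-1)^{k-1}$ & $N^{k-1}$\\
Two cores, finite, resuming, $\nu<\infty$ & $\Omega(N^\nu)$ & $O(N^\nu)$\\
Any number of cores, finite, resuming, $\nu<\infty$ & $\Omega(N^\nu)$ & $O(N^{C\nu^3})$\\
$n\ge2$ cores, at most $r$ yields per job & $\Omega(N^{nr})$ & $O(N^{2nr+1})$\\
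Free interleaving or cyclic slicing, $n\ge2$, $N\ge4$ & $\infty$ & ---\\
\bottomrule
\end{tabular}
\end{table}

These are worst-case bounds on the range of the auxiliary variables. A particular system may need far less, and we do not bound the size of assertions. Each system in our lower bounds is finite, so $\aux_\Sigma(4)=\infty$ means that no one bound covers all systems. The lower bounds use the proof rules only through their soundness, so additional sound rules for the specifications of the cores would not remove them. We have not considered prophecy variables, and the proofs have not been mechanized.

The exact number of snapshots remains open for general schedulers with more than two cores. In particular, we do not know whether $O(\nu)$ snapshots always suffice, with a constant independent of the number of cores. A natural next step is to mechanize Lemma~\ref{lm:complete} in the Isabelle/HOL development of {\slang}, where the auxiliary code could be supplied once for each scheduler.

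\end{document}
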